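# Inference with AI-Generated Covariates under Arbitrary Training Spillovers

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model that turns documents into covariates has often been trained on those documents, so each generated feature can depend on the entire sample. Duan and Pelger (2026) prove that their debiased moment estimator, AI-PI, is asymptotically normal when these spillovers are uniformly $o_p(n^{-1/2})$, where $n$ of the $N$ units receive human labels. We remove this restriction and characterize all limit distributions of the estimator. Conventional inference remains valid when the average document has influence $o(N^{-1/2})$, and this threshold is sharp. Beyond it, we find the exact worst-case coverage: a nominal 95% interval can miss with limiting probability above 9.8%, but not above 12.4%. We then derive a sharp efficiency bound for regular estimators under arbitrary sequential labeling designs. It shows that a loss is unavoidable when the labeling budget is fixed. A design that fixes the precision instead restores normality under arbitrary spillovers, at the oracle labeling cost within its class.

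**Keywords:** Large Language Models, Generated Covariates, Training Leakage, Method of Moments, Labeling Design, Efficiency Bound

## 1 Introduction

Large language models (LLMs) make it cheap to convert news, filings and clinical notes into variables for a regression. These variables contain errors. A now standard remedy is to have humans label a random subset of the documents and to correct the moment conditions with those labels. The AI-Powered Inference (AI-PI) estimator of Duan and Pelger (2026), henceforth DP, does this with several model–prompt pairs and a targeted labeling design. Their main result, Theorem 2, establishes its asymptotic normality.

That theorem needs the generator to be almost unaffected by the sample as a whole. The combined effect of all other sampled documents on any one feature must be $o_p(n^{-1/2})$, uniformly over units. A researcher cannot check this for a closed model. It can also fail in ordinary practice, for example when a prompt is retained because of the full-sample regression it produces.

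This paper develops the theory with no restriction on how the features depend on the sample. The estimation error is the sum of a *sampling error*, which would remain if every unit were labeled, and a *labeling error*. Random labeling keeps the labeling error centered and conditionally normal whatever the generator has seen. The difficulty is that its variance can depend on the sampling error. The reported standard error can then be small in precisely those samples that are unrepresentative.

We obtain three sets of results. First, we characterize all limit distributions of AI-PI (Theorem 1). DP's normal limit needs only spillovers that vanish in mean square, at no particular rate. Conventional inference survives even large spillovers if the average document has influence $o(N^{-1/2})$, and it can fail at order $N^{-1/2}$ (Theorem 2). DP's bounded-influence condition requires $o(n^{-1/2}N^{-1})$.

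Second, we compute the worst-case coverage over all generators (Theorem 3). Replacing 1.96 by 2.36 gives a 95% interval that is valid under arbitrary spillovers. For joint tests on $d$ parameters, $2d$ degrees of freedom suffice and at least $2d-1$ are needed.

Third, we determine what other estimators and designs can achieve. Fixing the precision and letting the number of labels adjust removes the distortion (Theorem 4). For a fixed budget we prove a sharp efficiency bound (Theorem 5). One consequence is that a regular, spillover-robust interval that has the classical efficient length for one generator cannot be shorter for any better generator.

Section 2 gives an example and Section 3 sets up the model. Section 4 treats inference, and Section 5 treats design and efficiency. Sections 6 and 7 give recommendations and conclude. All proofs are in the Appendix.

### 1.1 Related Literature

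DP is the closest work, and the estimator, the spillover model and the joint design problem are theirs. The estimator belongs to the family of augmented inverse-propensity estimators (Robins, Rotnitzky, and Zhao, 1994), as do prediction-powered inference (Angelopoulos et al., 2023) and active inference (Zrnic and Candès, 2024). Kluger and Bates (2026) allow several adaptive waves of labeling, and Brawand et al. (2026) combine several predictors with active labeling. Their normal limits assume i.i.d. proxies and convergent labeling rules. Analyses of a finite-population target, such as Wu et al. (2026), have no sampling error, so the interaction studied here does not arise.

Splitting the error into a sampling part and a conditionally normal design part is standard in survey theory (Rubin-Bleuer and Schiopu Kratina, 2005). When the design variance has a constant limit, Theorem 1 reduces to that argument. Our subject is the case in which it does not. The proof of Theorem 2 uses coordinate resampling in the style of Chatterjee (2008). The scale $\sqrt N$ for total influence is familiar from correlations with majority functions (Benjamini, Kalai, and Schramm, 1999).

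Our worst-case calculation has a counterpart in clinical trials. Proschan and Hunsberger (1995) found the maximal one-sided error when a second-stage sample size depends on the first-stage statistic. We use their Gaussian integral and their idea of a conditional error function. Their correction is unavailable here, because the sampling error is never observed. Using a pilot to attain a prescribed precision goes back to Stein (1945).

Finally, DP leave the semiparametric efficiency bound open in their Remark 4. For a single generator without spillovers, our bound is essentially that of Armstrong (2026), whose information-padding device we use together with the convolution argument of Hájek (1970). The bound for sample-dependent generators and its consequences are, to our knowledge, new.

## 2 Illustrative Example

### 2.1 A Location Model

Let $T_i\sim\mathcal N(\theta_0,1)$ and $\tilde T_i=T_i+\tau\varepsilon_i$ with independent standard normal $\varepsilon_i$. Each unit is labeled with probability $r=n/N$. With the optimal weight $\lambda=1/(1+\tau^2)$, AI-PI satisfies

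$$\sqrt n(\hat\theta-\theta_0)\approx\sqrt r\,A+\sqrt v\,\zeta,\qquad v=(1-r)\frac{\tau^2}{1+\tau^2}.$$

Here $A=\sqrt N(\bar T-\theta_0)$, and $\zeta$ is an independent standard normal variable produced by the labeling. The $t$-statistic is approximately $\gamma A+\sqrt{1-\gamma^2}\,\zeta$, where $\gamma^2=r/(r+v)$. Given $A=x$, an interval with critical value $c$ misses with probability

$$m_c(\gamma,x)=\mathbb P\big(|\gamma x+\sqrt{1-\gamma^2}\,\zeta|>c\big).\tag{1}$$

For fixed $\gamma$ this averages to $2\bar\Phi(c)$, where $\bar\Phi=1-\Phi$ is the normal tail function.

### 2.2 How Conventional Inference Fails

Suppose $\theta_0=0$. One prompt is perfect ($\tau=0$) and another is useless ($\tau=\infty$). The first is kept if its naive full-sample estimate is significant at the 5% level, and the second is used otherwise. No human label enters this choice, and the weight is optimal in both cases. Nevertheless, the 95% interval misses with limiting probability

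$$0.05+\mathbb P\big(|A|\le1.96,\ |\sqrt rA+\sqrt{1-r}\,\zeta|>1.96\big).$$

This is about 9.6% at $r=0.05$. The moment correction is unbiased and the labeling variance is estimated consistently. The failure comes only from the dependence of $\gamma$ on $A$.

## 3 Model and Framework

### 3.1 Problem Setup

The units $O_i=(Z_i,T_i)$, $i\le N$, are i.i.d. The researcher observes $Z_i$, while $T_i$ requires a human label. The parameter $\theta_0\in\Theta\subseteq\mathbb R^d$ solves

$$G(\theta):=\mathbb E[g_i(\theta)]=0,\qquad g_i(\theta)=g(Z_i,T_i;\theta)\in\mathbb R^d.$$

Throughout, $n\to\infty$ and $r_N=n/N\to r\in[0,1]$.

### 3.2 Generated Features

Let $\omega$ collect all outside randomness, independent of the sample, and put $\mathcal Z_N=\sigma(O_1,\dots,O_N,\omega)$. The features $\tilde T_{i,m}$ from $M$ model–prompt pairs, their weights $\lambda_{i,m}$ and the labeling propensities $\pi_i$ may be **any** $\mathcal Z_N$-measurable variables. They may depend on all documents, outcomes and true labels. They may also be tuned on a pilot sample, whose selection is then part of $\omega$.

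DP instead write $\tilde T_{i,m}=\tilde T^0_{i,m}+u_{i,m,N}$, where the $\tilde T^0_{i,m}$ are i.i.d. together with the units, and assume $\max_i\|u_{i,m,N}\|=o_p(n^{-1/2})$.

### 3.3 The Estimator

Write $h_i(\theta)=\sum_m\lambda_{i,m}g(Z_i,\tilde T_{i,m};\theta)$ and $e_i=g_i-h_i$. Our results also allow any other $\mathcal Z_N$-measurable functions $h_i$. With labeling indicators $D_i$, the AI-PI moment is

$$G_N(\theta)=\frac1N\sum_{i=1}^N\Big[h_i(\theta)+\frac{D_i}{\pi_i}e_i(\theta)\Big].\tag{2}$$

The estimator $\hat\theta$ minimizes $\|G_N\|$ up to $o_p(n^{-1/2})$. In particular, any root qualifies.

## 4 Inferential Theory

### 4.1 Assumptions

Fix $\delta\in(0,1]$ and a compact set $\Theta_1\subseteq\Theta$ with $\theta_0$ in its interior.

**Assumption 1 (True moments).**

1. $\mathbb E\|g_i(\theta_0)\|^{2+\delta}<\infty$, and $g_i$ is $L_i$-Lipschitz on $\Theta_1$ with $\mathbb EL_i^2<\infty$.
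2. $G$ is differentiable at $\theta_0$ with nonsingular Jacobian $J$.
3. Either (i) $\Theta=\Theta_1$ and $\theta_0$ is the only zero of $G$, or (ii) $\Theta$ is convex, $y^\top Jy>0$ for $y\ne0$, and $G_N$ is a monotone map with probability tending to one.

**Assumption 2 (Labeling).** Given $\mathcal Z_N$, the $D_i$ are independent Bernoulli$(\pi_i)$ variables, and $\pi_i\ge\rho_{\min}r_N$ for a constant $\rho_{\min}\in(0,1]$.

**Assumption 3 (Size of the generated moments).** On $\Theta_1$, $h_i=h_i^\circ+b_i$ with both terms $\mathcal Z_N$-measurable, $h_i^\circ$ is $\tilde L_i$-Lipschitz, and

$$\frac1N\sum_i\big(\|h_i^\circ(\theta_0)\|^{2+\delta}+\tilde L_i^2\big)=O_p(1),\qquad\frac1N\sum_i\sup_{\Theta_1}\|b_i\|^2=o_p(1/n).$$

Assumption 3 restricts magnitudes and says nothing about dependence. Normally $b_i=0$. For example, the assumption holds for every generator in a regression with bounded weights, a bounded label scale and data with more than four moments. We include $b_i$ so that the hypotheses of DP's Theorem 2 imply ours, with $h_i^\circ$ computed from $\tilde T^0_{i,m}$.

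### 4.2 Consistency and Limit Distribution

Define the sampling error and the labeling variance by

$$A_N=-\frac1{\sqrt N}\sum_iJ^{-1}g_i(\theta_0),\qquad V_N=\frac1N\sum_ix_ix_i^\top,\qquad x_i=\sqrt{r_N(1/\pi_i-1)}\;J^{-1}e_i(\theta_0).$$

Let $\Sigma=\mathrm{Var}(J^{-1}g_i(\theta_0))$. We estimate $\Sigma$ and $V_N$ by

$$\hat\Sigma=\frac1N\sum_i\frac{D_i}{\pi_i}\hat J^{-1}g_i(\hat\theta)g_i(\hat\theta)^\top\hat J^{-\top},\qquad\hat V=\frac1N\sum_i\frac{D_i}{\pi_i}\hat x_i\hat x_i^\top.$$

Here $\hat x_i$ is $x_i$ evaluated at $(\hat\theta,\hat J)$, and $\hat J$ is the forward-difference Jacobian of $G_N$ at $\hat\theta$ with step $n^{-1/2}$. Any other consistent $\hat J$ may be used. Then $r_N\hat\Sigma+\hat V$ is DP's sandwich estimator.

**Theorem 1 (Limit distribution under arbitrary spillovers).**

*(a) Under Assumptions 1–3, $\hat\theta\to_p\theta_0$, $\hat\Sigma\to_p\Sigma$ and $\hat V-V_N\to_p0$. The sequence $(A_N,V_N)$ is tight. Along every subsequence on which it converges in distribution to some $(A,V)$,*

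$$\big(\sqrt n(\hat\theta-\theta_0),A_N,V_N\big)\xrightarrow d\big(\sqrt r\,A+V^{1/2}\zeta,\ A,\ V\big),\tag{3}$$

*where $A\sim\mathcal N(0,\Sigma)$, and $\zeta\sim\mathcal N(0,I_d)$ is independent of $(A,V)$.*

*(b) Let $r\in(0,1)$. Every joint law of $A\sim\mathcal N(0,I_d)$ and a positive semidefinite $V$ arises in the $d$-dimensional Gaussian location model under Assumptions 1–3.*

The generator can therefore affect the limit only through the joint law of $(A,V)$, and any dependence between the two is possible. DP's theorem corresponds to constant $V$.

**Corollary 1 (No rate is needed).** *Suppose Assumptions 1–3 hold in DP's model. That is, the weights are fixed, $\pi_i=r_N\rho(W_i)$, the vectors $(O_i,\tilde T^0_{i,\cdot},W_i)$ are i.i.d., $g(Z_i,\tilde T^0_{i,m};\theta_0)$ is square integrable, and $g(Z_i,\cdot\,;\theta_0)$ is $L_T(Z_i)$-Lipschitz. If*

$$\frac1N\sum_iL_T(Z_i)^2\|u_{i,m,N}\|^2\to_p0\quad\text{for each }m,$$

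*then $\sqrt n(\hat\theta-\theta_0)\to_d\mathcal N(0,J^{-1}\Omega J^{-\top})$, where*

$$\Omega=r\,\mathrm{Var}(g_i(\theta_0))+\mathbb E\big[(1/\rho(W_i)-r)\,e_i^0e_i^{0\top}\big]$$

*and $e_i^0$ is $e_i(\theta_0)$ computed without spillovers.*

### 4.3 The Threshold for Conventional Inference

Conventional inference does not need small spillovers or a convergent variance. Let

$$R_N=(r_N\hat\Sigma+\hat V)^{-1/2}\sqrt n(\hat\theta-\theta_0).$$

A superscript $(j)$ means that $O_j$ is replaced by an independent copy and the whole pipeline is rerun with the same $\omega$. We measure the influence of document $j$ on the variance and on the other units by

$$\iota_j=\mathbb E\min\{1,\|V_N-V_N^{(j)}\|\},\qquad\Delta_j^2=\mathbb E\,\frac1N\sum_{i\ne j}\|x_i-x_i^{(j)}\|^2.$$

Let $\mathcal E_N$ be any nonrandom set of $o(N)$ indices, whose influence is left unrestricted.

**Theorem 2 (Sharp influence threshold).**

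*(a) Suppose Assumptions 1–3 hold and $(r\Sigma+V_N)^{-1}=O_p(1)$. Then $R_N\to_d\mathcal N(0,I_d)$ if $r=0$ or if*

$$\frac1N\sum_{j\notin\mathcal E_N}\iota_j=o(N^{-1/2}).\tag{4}$$

*When $\mathbb E\,\mathrm{tr}V_N=O(1)$, it suffices that (4) hold with $\Delta_j$ in place of $\iota_j$.*

*(b) Let $r\in(0,1)$, $c>0$ and $\epsilon>0$. In the scalar location model, some generator satisfying Assumptions 1–3 has $\max_i|u_{i,1,N}|\le\epsilon$ and $\max_j\iota_j\le\epsilon N^{-1/2}$, and yet $\lim\mathbb P(|R_N|>c)>2\bar\Phi(c)$.*

Part (b) shows that neither (4) nor the condition in Corollary 1 can be relaxed from $o$ to $O$.

For comparison, take fixed weights and unit-wise propensities, and suppose that each document in a corpus of size $C_N$ moves other features by $O(1/C_N)$. DP's Lemma 1 then requires $C_N\gg N\sqrt n$, or $C_N\gg\sqrt{Nn\log N}$ if the effects have random signs. Theorem 2 requires only $C_N\gg\sqrt N$, which holds for every corpus that contains the sample. Taking $\mathcal E_N$ to be a pilot also covers pipelines and designs that are tuned on it and never converge.

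### 4.4 Inference under Unrestricted Spillovers

Fix a vector $a\ne0$, and define

$$t_N=\frac{\sqrt n\,a^\top(\hat\theta-\theta_0)}{\{a^\top(r_N\hat\Sigma+\hat V)a\}^{1/2}},\qquad\gamma_N^2=\frac{r\,a^\top\Sigma a}{a^\top(r\Sigma+V_N)a}.$$

Let $\Gamma\subseteq[0,1]$ be a closed interval of positive length with $\mathrm{dist}(\gamma_N,\Gamma)\to_p0$. The choice $\Gamma=[0,1]$ imposes nothing.

**Theorem 3 (Worst-case coverage).** *Suppose Assumptions 1–3 hold, $r\in(0,1)$ and $\Sigma$ is nonsingular.*

*(a) For $c>0$ and $X\sim\mathcal N(0,1)$,*

$$\limsup\mathbb P(|t_N|>c)\le\alpha_\Gamma(c):=\mathbb E\sup_{\gamma\in\Gamma}m_c(\gamma,X).$$

*In the location model, the supremum of the left side over such generators equals $\alpha_\Gamma(c)$. Moreover,*

$$\tfrac12e^{-c^2/2}+\bar\Phi(c)\le\alpha_{[0,1]}(c)\le\tfrac12e^{-c^2/2}+2\bar\Phi(c).\tag{5}$$

*(b) For $y>0$, $\limsup\mathbb P(\|R_N\|^2>y)\le\mathbb P(\chi^2_{2d}>y)$. In the location model, the supremum of the left side over generators is at least $\mathbb P(\chi^2_{2d-1}>y)$.*

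At $c=1.96$ the bounds in (5) are about $0.0982$ and $0.1232$. At $c=2.36$ the upper bound is below $0.05$. Joint tests are much more fragile than intervals: with ten parameters, a nominal 5% Wald test can reject a true hypothesis half of the time.

## 5 Optimization and Efficiency

This section concerns the scalar target $\vartheta=a^\top\theta_0$. Assumption 1 is maintained for each estimator that we construct.

### 5.1 Feasible Joint Optimization

Divide the units into a fixed number of strata $q(i)$, which may depend on the whole sample. A design consists of stratum-specific propensities $\pi_q\in[\rho_{\min}r_N,1]$ and an array of weights $\lambda=(\lambda_{q,m})$ in a compact set $\Lambda$. It uses

$$h_i=\sum_{m=1}^M\lambda_{q(i),m}\tilde g_{i,m},\qquad\pi_i=\pi_{q(i)},$$

where each family of generated moments $(\tilde g_{i,m})_{i\le N}$ satisfies Assumption 3. Write $v_N(\lambda,\pi)=a^\top V_Na$.

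**Algorithm 1.**

1. *Pilot.* Independently of $\mathcal Z_N$, label each unit with probability $n_0/N$, where $n_0\to\infty$ and $n_0=o(n)$. Compute consistent estimates $\tilde\theta$ and $\tilde J$, and set
$$\hat v(\lambda,\pi)=\frac1{n_0}\sum_{i\in\text{pilot}}r_N(1/\pi_i-1)\big(a^\top\tilde J^{-1}e_i(\tilde\theta)\big)^2.$$
2. *Design.* For a *fixed budget*, minimize $\hat v$ subject to $\sum_i\pi_i\le n$. For a *fixed precision* $v_0>0$, minimize $\sum_i\pi_i$ subject to $\hat v\le v_0$. Call the solution $(\hat\lambda,\hat\pi)$.
3. *Estimation.* Draw new labeling indicators from $\hat\pi$ and compute $\hat\vartheta=a^\top\hat\theta$. For a fixed precision, add independent $\mathcal N(0,\{v_0-\hat v(\hat\lambda,\hat\pi)\}/n)$ noise.

The added noise is zero unless every propensity is at its floor. In the fixed-precision version, $v_0$ is chosen in advance and $n$ only sets the scale.

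**Theorem 4 (Optimal design under arbitrary spillovers).**

*(a) For a fixed budget, Theorem 1(a) applies and*

$$v_N(\hat\lambda,\hat\pi)\le\min\Big\{v_N(\lambda,\pi):\sum_i\pi_i\le n\Big\}+o_p(1).$$

*(b) For a fixed precision,*

$$\sqrt n(\hat\vartheta-\vartheta)\xrightarrow d\mathcal N(0,\ r\,a^\top\Sigma a+v_0),$$

*and the labeling cost satisfies*

$$n_0+\sum_i\hat\pi_i\le(1+o_p(1))\min\Big\{\sum_i\pi_i:v_N(\lambda,\pi)\le v_0\Big\}.$$

Both benchmarks are oracles that know the true labels and the realized features. Part (b) gives a normal limit with no condition on spillovers and no convergence of the estimated design.

### 5.2 The Efficiency Bound for a Fixed Budget

We now show that the loss under a fixed budget is not specific to AI-PI. Let $r\in(0,1)$. Normalize $a^\top\Sigma a=1$ and put $\psi=-a^\top J^{-1}g(Z,T;\theta_0)$. In this subsection $A_N$ denotes the scalar $N^{-1/2}\sum_i\psi_i$.

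Consider $K$ generators without spillovers. Under generator $k$, the vector $W_i^k\in\mathbb R^p$ contains everything the researcher can use about an unlabeled unit. The vectors $(O_i,W_i^1,\dots,W_i^K)$ are i.i.d. Define

$$\mu_k=\mathbb E[\psi\mid W^k],\qquad\sigma_k^2=\mathrm{Var}(\psi\mid W^k),\qquad\pi_k^*=\min\{1,\sigma_k/\nu_k\},$$

where $\nu_k>0$ solves $\mathbb E\pi_k^*=r$. If $\mathbb P(\sigma_k>0)\le r$, take $\pi_k^*=\mathbf 1\{\sigma_k>0\}$ instead. With $0/0=0$, put

$$w_k=\mathbb E[\sigma_k^2/\pi_k^*-\sigma_k^2],\qquad\gamma_k=(1+w_k)^{-1/2}.$$

A *procedure* is told $k$ and sees $W_1^k,\dots,W_N^k$. It labels units one at a time in any adaptive, randomized order, and each label reveals $O_i$. After at most $(r+o_p(1))N$ labels it reports an interval $[\check\vartheta^-,\check\vartheta^+]$. A point estimator has equal endpoints. Let

$$U_N=\sqrt N(\check\vartheta^--\vartheta,\ \check\vartheta^+-\vartheta),\qquad\mathbf 1=(1,1).$$

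We use the usual notion of regularity. Tilt the law of $(O,W^k)$ by the density $1+s_N/\sqrt N$, where $\mathbb Es_N=0$, $\|s_N\|_\infty=o(\sqrt N)$ and $s_N\to s$ in $L^2$. The procedure is *regular* if, for each $k$, $U_N-\mathbb E[\psi s]\mathbf 1$ has the same limit law under all such tilts.

A *switching rule* is a step function $k(\cdot)$ with finitely many steps. It creates spillovers by delivering generator $k(A_N)$ to the researcher.

**Theorem 5 (Efficiency bound under spillovers).**

*(a) For every regular procedure there are random vectors $\xi_1,\dots,\xi_K$, independent of $(A,\zeta)\sim\mathcal N(0,I_2)$, such that under every switching rule*

$$(A_N,U_N)\xrightarrow d\Big(A,\ \big(A+\sqrt{w_{k(A)}}\,\zeta\big)\mathbf 1+\xi_{k(A)}\Big).\tag{6}$$

*(b) For every $\epsilon>0$, some fixed-budget version of Algorithm 1 is regular and satisfies (6) with $\xi_k=0$ and with $w_k$ replaced by constants $w_k'\le w_k+\epsilon$. It need not be told $k$.*

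**Corollary 2 (The price of spillovers).** *For a regular point estimator, let $Y$ be the limit of the standardized error $\gamma_{k(A_N)}\sqrt N(\check\vartheta-\vartheta)$. Suprema are over switching rules.*

*(a) For every even convex loss $\ell\ge0$,*

$$\sup\mathbb E\ell(Y)\ge\mathbb E\max_k\mathbb E\big[\ell\big(\gamma_kA+\sqrt{1-\gamma_k^2}\,\zeta\big)\,\big|\,A\big].$$

*For squared error the bound is $1+\sqrt{2/(\pi e)}\,(\max_k\gamma_k^2-\min_k\gamma_k^2)$.*

*(b) If every $w_k$ is positive, then*

$$\sup\mathbb P(|Y|>c)\ge\mathbb E\max_k\bar\Phi\Bigg(\frac{(c-\gamma_k|A|)_+}{\sqrt{1-\gamma_k^2}}\Bigg).$$

*In the model of Section 2, the bound tends to $\frac12e^{-c^2/2}$ as $r\downarrow0$ and the $\gamma_k$ fill $(\sqrt r,1)$.*

*(c) Suppose a regular interval has asymptotic coverage at least $1-\alpha$ under every switching rule. Let $\mathcal L_k$ be the mean of its limiting $\sqrt N$-scaled length under generator $k$. If $\mathcal L_k\le2z_{\alpha/2}\sqrt{1+w_k}$ for some $k$, then $\mathcal L_j\ge\mathcal L_k$ for all $j$.*

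By Theorem 5(b), the bound in (a) is sharp for losses of polynomial growth in every moment problem covered here. By (b), no regular estimator admits a universal 95% critical value below $\sqrt{2\log10}>2.14$. The ratio of $\frac12e^{-c^2/2}$ to the upper bound in (5) tends to one as $c\to\infty$.

Part (c) is strongest when $W^k$ is uninformative for some $k$. A robust interval that matches the calibration-only interval in that case gains nothing even from a perfect generator.

## 6 Practical Guidance

Features, weights and propensities should be frozen before the final labeling indicators are drawn. All our guarantees rest on this ordering.

The usual critical values are justified when a broadly pretrained model has diffuse influence in the sense of (4). They need not be justified when a model or prompt was selected using full-sample results, even if no labels were used. In that case, or when the training history is unknown, the researcher can fix the precision in advance and apply Algorithm 1.

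If the budget cannot adjust, the critical value 2.36 gives a valid 95% interval. Prior knowledge of generator quality permits the smaller value that solves $\alpha_\Gamma(c)=0.05$. The interval $\Gamma$ must cover the generators that could have been obtained, so it cannot be read off the realized $\gamma_N$.

## 7 Conclusion

Training spillovers affect AI-PI only through the dependence between its labeling variance and its sampling error. We have located the influence level at which this dependence starts to matter, computed its worst effect, and shown that it can be removed by fixing the precision.

We retain i.i.d. units and overlap, and we treat just-identified moments. The efficiency bound concerns scalar targets, regular procedures and $r\in(0,1)$. The best universal 95% critical value over all regular estimators is bracketed between 2.14 and 2.36, but we have not evaluated it.

## A Proofs

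Write $\mathbb E_*$ for expectation given $\mathcal Z_N$, and put $\eta_i=D_i/\pi_i-1$. For $p\ge1$,

$$\mathbb E_*|\eta_i|^p\le2\pi_i^{1-p}\le Cr_N^{1-p}.\tag{A.1}$$

We repeatedly use the conditional Markov inequality: a nonnegative variable is $O_p(1)$, or $o_p(1)$, whenever its conditional mean is.

### A.1 Two Bounds for Weighted Sums

**Lemma A.1.** *Let Assumption 2 hold.*

*(a) If the $y_i$ are $\mathcal Z_N$-measurable and $N^{-1}\sum_i|y_i|^{1+\delta/2}=O_p(1)$, then $N^{-1}\sum_i\eta_iy_i=o_p(1)$.*

*(b) If the $f_i$ are $\mathcal Z_N$-measurable, $l_i$-Lipschitz on $\Theta_1$ and zero at $\theta_0$, then*

$$\mathbb E_*\sup_{\theta\in\Theta_1,\,\|\theta-\theta_0\|\le\epsilon}\Big\|\frac{\sqrt n}N\sum_i\eta_if_i(\theta)\Big\|\le C\epsilon\Big(\frac1N\sum_il_i^2\Big)^{1/2}.$$

*Proof.* (a) For independent centered $Y_i$ and $1\le p\le2$, von Bahr and Esseen (1965) give $\mathbb E|\sum Y_i|^p\le2\sum\mathbb E|Y_i|^p$. With $p=1+\delta/2$ and (A.1), the conditional $p$th moment of the average is at most $Cn^{1-p}N^{-1}\sum|y_i|^p=o_p(1)$.

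(b) For independent signs $\varepsilon_i$ and fixed functions as in the statement, Dudley's inequality gives

$$\mathbb E\sup\Big\|\sum_i\varepsilon_if_i(\theta)\Big\|\le C_d\,\epsilon\Big(\sum_il_i^2\Big)^{1/2}$$

(van der Vaart and Wellner, 1996, Corollary 2.2.8). Symmetrize conditionally on $\mathcal Z_N$ and apply this bound to the functions $\eta_if_i$. Jensen's inequality and (A.1) with $p=2$ finish the proof. ∎

### A.2 Proof of Theorem 1 and Corollary 1

Put $\bar g=N^{-1}\sum g_i$ and $e_i^\circ=g_i-h_i^\circ$. Then

$$G_N=\bar g+\frac1N\sum_i\eta_ie_i^\circ-\frac1N\sum_i\eta_ib_i.$$

Since $\mathbb E_*|\eta_i|\le2$, the last term is $o_p(n^{-1/2})$ uniformly on $\Theta_1$.

*Step 1 (uniform expansion).* Apply Lemma A.1(b) to $e_i^\circ(\theta)-e_i^\circ(\theta_0)$. The same symmetrization argument bounds the increments of $\sqrt N(\bar g-G)$. Hence, for every bounded sequence $\epsilon_N$,

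$$\sup_{\theta\in\Theta_1,\,\|\theta-\theta_0\|\le\epsilon_N}\sqrt n\,\|G_N(\theta)-G_N(\theta_0)-G(\theta)\|=O_p(\epsilon_N)+o_p(1).\tag{A.2}$$

Second moments give $G_N(\theta_0)=O_p(n^{-1/2})$, so $G_N\to_pG$ uniformly on $\Theta_1$. Evaluating (A.2) at $\theta_0-J^{-1}G_N(\theta_0)$ shows that $\inf\|G_N\|=o_p(n^{-1/2})$. Thus $G_N(\hat\theta)=o_p(n^{-1/2})$.

*Step 2 (consistency and linearization).* In case (i), $\|G\|$ is bounded away from zero outside each neighborhood of $\theta_0$, which gives consistency. In case (ii), there is $c_0>0$ such that, for each small $\epsilon$ and with probability tending to one, $y^\top G_N(\theta_0+\epsilon y)\ge c_0\epsilon$ for all unit vectors $y$. Monotonicity extends this inequality outward along each ray, which again gives consistency.

Now (A.2) and differentiability give

$$G_N(\theta_0)+J(\hat\theta-\theta_0)=o_p(n^{-1/2}+\|\hat\theta-\theta_0\|).$$

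Therefore

$$\sqrt n(\hat\theta-\theta_0)=\sqrt{r_N}A_N+B_N+o_p(1),\qquad B_N=-\frac{\sqrt n}N\sum_i\eta_iJ^{-1}e_i^\circ(\theta_0).\tag{A.3}$$

*Step 3 (conditional normality).* Because $r_N(1/\pi_i-1)\le1/\rho_{\min}$, we have $V_N=O_p(1)$. By Cauchy–Schwarz, the conditional covariance of $B_N$ is $V_N+o_p(1)$. By (A.1), the conditional $(2+\delta)$th moments of its summands add up to at most

$$Cn^{-\delta/2}\frac1N\sum_i\|e_i^\circ(\theta_0)\|^{2+\delta}=o_p(1).$$

Every centered $Y$ satisfies $|\mathbb Ee^{\mathrm iY}-e^{-\mathbb EY^2/2}|\le C\,\mathbb E|Y|^{2+\delta}$. Multiplying over the conditionally independent summands gives

$$\mathbb E_*e^{\mathrm iy^\top B_N}-e^{-y^\top V_Ny/2}\to_p0\quad\text{for each }y.\tag{A.4}$$

Multiply (A.4) by any bounded continuous function of $(A_N,V_N)$ and take expectations. Together with (A.3) and $A_N\to_d\mathcal N(0,\Sigma)$, this proves (3).

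*Step 4 (variance estimation).* The points defining $\hat J$ lie within $O_p(n^{-1/2})$ of $\theta_0$, so (A.2) gives $\hat J\to_pJ$. With probability tending to one,

$$\frac1N\sum_i\frac{D_i}{\pi_i}\|e_i(\hat\theta)-e_i^\circ(\theta_0)\|^2\le\frac2N\sum_i\frac{D_i}{\pi_i}\Big[(L_i+\tilde L_i)^2\|\hat\theta-\theta_0\|^2+\sup_{\Theta_1}\|b_i\|^2\Big],$$

and the right side is $o_p(1)$. By Cauchy–Schwarz, we may replace $\hat J^{-1}e_i(\hat\theta)$ by $J^{-1}e_i^\circ(\theta_0)$ in $\hat V$. Lemma A.1(a), applied entrywise, gives $\hat V-V_N=o_p(1)$. The same argument and the law of large numbers give $\hat\Sigma\to_p\Sigma$.

*Step 5 (part (b)).* Represent the given law as that of $(A,F(A,U))$, with $F$ measurable and $U$ an independent uniform variable. Let $T_i\sim\mathcal N(\theta_0,I_d)$, $g_i(\theta)=\theta-T_i$, $\lambda=1$ and $\pi_i=r_N$. With independent $\varepsilon_i\sim\mathcal N(0,I_d)$, set

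$$\tilde T_i=T_i+(1-r)^{-1/2}F(A_N,U)^{1/2}\varepsilon_i.$$

Here $A_N$ is exactly standard normal, so $F(A_N,U)$ is tight and Assumptions 1–3 hold. Finally, $V_N=F(A_N,U)+o_p(1)$.

For Corollary 1, the hypothesis gives $N^{-1}\sum\|e_i(\theta_0)-e_i^0\|^2=o_p(1)$. Cauchy–Schwarz and the law of large numbers give $V_N\to_pJ^{-1}\Omega J^{-\top}-r\Sigma$. Now apply (3). ∎

### A.3 Proof of Theorem 2

(a) By (3), it suffices to show that $\sqrt rA$ is independent of $V$ in every subsequential limit. This is immediate if $r=0$.

Assume (4). Let $\phi$ be a bounded centered function of one unit, with variance $s^2$. Let $f$ be 1-Lipschitz with values in $[0,1]$. Put

$$H=\frac1{\sqrt N}\sum_{j\notin\mathcal E_N}\phi(O_j),\qquad H_j=H-\frac{\phi(O_j)}{\sqrt N},\qquad\varphi_N(t)=\mathbb E[e^{\mathrm itH}f(V_N)].$$

Differentiate $\varphi_N$ and replace $V_N$ by $V_N^{(j)}$ in the $j$th term. Since $(H_j,V_N^{(j)})$ is independent of $O_j$,

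$$\varphi_N'(t)=\frac{\mathrm i}{\sqrt N}\sum_{j\notin\mathcal E_N}\mathbb E\big[\phi(O_j)e^{\mathrm it\phi(O_j)/\sqrt N}\big]\,\mathbb E\big[e^{\mathrm itH_j}f(V_N^{(j)})\big]+O\Big(\frac1{\sqrt N}\sum_{j\notin\mathcal E_N}\iota_j\Big).$$

Uniformly for bounded $t$, the first expectation is $\mathrm its^2/\sqrt N+O(1/N)$, and the second is $\varphi_N(t)+O(N^{-1/2}+\iota_j)$. Hence $\varphi_N'(t)=-ts^2\varphi_N(t)+o(1)$. Integrating gives

$$\varphi_N(1)=e^{-s^2/2}\,\mathbb Ef(V_N)+o(1).$$

Now approximate $-y^\top J^{-1}g_i(\theta_0)$ in $L^2$ by such functions $\phi$. The units in $\mathcal E_N$ contribute variance $o(1)$ to $y^\top A_N$. We obtain

$$\mathbb E[e^{\mathrm iy^\top A}f(V)]=e^{-y^\top\Sigma y/2}\,\mathbb Ef(V)$$

for all $y$ and $f$, which is independence.

For the last claim, separate the $j$th term of $V_N$ and apply Cauchy–Schwarz to the others:

$$\iota_j\le\frac2N\mathbb E\|x_j\|^2+2\Delta_j(\mathbb E\,\mathrm{tr}V_N)^{1/2}.$$

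The first terms sum to at most $2\,\mathbb E\,\mathrm{tr}V_N=O(1)$, so (4) follows.

(b) In the location model take $\lambda=1$, $\pi_i=r_N$ and independent signs $\varepsilon_i$. For $\kappa\in(0,1)$, set

$$\tilde T_i=T_i+\tau(A_N)\varepsilon_i,\qquad\tau(x)=1+\kappa(\kappa-|x|)_+.$$

The spillover relative to $T_i+\varepsilon_i$ is at most $\kappa^2$. Since $V_N=(1-r_N)\tau(A_N)^2$ and $\tau^2$ is $4\kappa$-Lipschitz, $\iota_j\le6\kappa/\sqrt N$.

By (3), the limiting rejection probability is $\mathbb E\,m_c(\gamma(A),A)$, where $\gamma(x)^2=r/\{r+(1-r)\tau(x)^2\}$. We have $\gamma(x)<\sqrt r$ for $|x|<\kappa$, and $\gamma(x)=\sqrt r$ otherwise. As $m_c(\gamma,0)=2\bar\Phi(c/\sqrt{1-\gamma^2})$, the continuous derivative $\partial_\gamma m_c$ is negative near $(\sqrt r,0)$. For all small $\kappa$ it follows that

$$\mathbb E\,m_c(\gamma(A),A)>\mathbb E\,m_c(\sqrt r,A)=2\bar\Phi(c).\qquad∎$$

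### A.4 Proof of Theorem 3

(a) By (3), every subsequential limit of $t_N$ has the form $\gamma X+\sqrt{1-\gamma^2}\,\zeta$. Here $\gamma\in\Gamma$, both $X$ and $\zeta$ are standard normal, and $\zeta$ is independent of $(X,\gamma)$. This limit has no atom at $\pm c$. Conditioning on $(X,\gamma)$ gives the upper bound.

For $|x|\ne c$, the function $m_c(\cdot,x)$ is continuous on $[0,1]$. We can therefore choose a measurable $\gamma(x)\in\Gamma\setminus\{0\}$ within any given distance of the supremum value. Theorem 1(b) with $V=r\{\gamma(A)^{-2}-1\}$ shows sharpness.

For (5), take $x\ge0$ by symmetry. For $\gamma<1$,

$$m_c(\gamma,x)=\bar\Phi\Big(\frac{c-\gamma x}{\sqrt{1-\gamma^2}}\Big)+\bar\Phi\Big(\frac{c+\gamma x}{\sqrt{1-\gamma^2}}\Big).$$

The second term lies in $[0,\bar\Phi(c)]$. If $x<c$, Cauchy–Schwarz gives $\gamma x+\sqrt{1-\gamma^2}\sqrt{c^2-x^2}\le c$, with equality at $\gamma=x/c$. The first term then has supremum $\bar\Phi(\sqrt{c^2-x^2})$. If $x>c$, its supremum is one. Also,

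$$\mathbb E\,\bar\Phi\Big(\sqrt{(c^2-X^2)_+}\Big)=\mathbb P(\zeta>0,\ X^2+\zeta^2>c^2)=\tfrac12e^{-c^2/2}.\tag{A.5}$$

The supremum of the first term at $x=|X|$ thus has mean $\frac12e^{-c^2/2}+\frac12\mathbb P(|X|>c)$. This proves (5).

(b) Put $B=[(r\Sigma)^{1/2},V^{1/2}]$ and $\chi=(\Sigma^{-1/2}A,\zeta)\sim\mathcal N(0,I_{2d})$. The limit of $\|R_N\|^2$ is $\chi^\top B^\top(BB^\top)^{-1}B\chi$. The matrix in this form is an orthogonal projection, so the limit is at most $\|\chi\|^2$.

For the lower bound, apply Theorem 1(b) with $V=v(I_d-AA^\top/\|A\|^2)$. The limit is $\|A\|^2+\frac v{r+v}\chi^2_{d-1}$, with independent terms. Let $v\to\infty$. ∎

### A.5 Proof of Theorem 4

Both $v_N$ and $\hat v$ are sums over strata of the bounded factor $r_N(1/\pi_q-1)$ times a quadratic polynomial in $\lambda$. The finitely many coefficients are averages of products of true and generated moments, multiplied by stratum indicators. Step 4 of Section A.2, with budget $n_0$, shows that corresponding coefficients differ by $o_p(1)$. Since $\Lambda$ is compact,

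$$\sup_{\lambda,\pi}|\hat v(\lambda,\pi)-v_N(\lambda,\pi)|=o_p(1).\tag{A.6}$$

Add the pilot indicators to $\omega$. The selected design then satisfies Assumptions 2 and 3, and (A.6) proves (a).

For (b), the feasible set contains $\pi\equiv1$. By (3) and (A.6), every subsequential limit of $\sqrt n(\hat\vartheta-\vartheta)$ has the form

$$\sqrt r\,a^\top A+\sqrt v\,\zeta+\sqrt{v_0-v}\,\zeta',$$

where $v\le v_0$, and $\zeta,\zeta'$ are independent standard normal variables, independent of $(A,v)$. Given $(A,v)$, the last two terms sum to a $\mathcal N(0,v_0)$ variable. This proves the limit.

Let $(\lambda,\pi)$ attain the oracle cost $n^*$. Fix $\epsilon>0$ and put $\pi_q'=\min\{1,(1+\epsilon)\pi_q\}$. Then $v_N(\lambda,\pi')\le v_0/(1+\epsilon)$. By (A.6), this design is feasible with probability tending to one, in which case $\sum\hat\pi_i\le(1+\epsilon)n^*$. Finally, $n^*\ge\rho_{\min}n$, so $n_0/n^*\to0$. ∎

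### A.6 Proof of Theorem 5

We first record the standard characteristic-function form of the convolution argument.

**Lemma A.2.** *Let $P_{N,\beta}$, $\beta\in\mathbb R$, be probability laws. Suppose that under $P_{N,0}$, $(U_N,H_N)\to_d(U,H)$ with $H\sim\mathcal N(0,I)$, $I>0$, and*

$$\log\frac{dP_{N,\beta}}{dP_{N,0}}=\beta H_N-\frac{\beta^2I}2+o_p(1).$$

*If $U_N-\beta I\mathbf 1\to_dU$ under $P_{N,\beta}$ for every $\beta$, then $U-H\mathbf 1$ is independent of $H$.*

*Proof.* By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law under $P_{N,\beta}$ is the null limit law reweighted by $e^{\beta H-\beta^2I/2}$. Hence

$$\mathbb Ee^{\mathrm iy^\top U+\beta H}=\mathbb Ee^{\mathrm iy^\top U}\exp\big(\mathrm i\beta I\,y^\top\mathbf 1+\beta^2I/2\big).$$

Both sides are entire in $\beta$. Substituting $\beta=\mathrm i(t-y^\top\mathbf 1)$ gives

$$\mathbb Ee^{\mathrm iy^\top(U-H\mathbf 1)+\mathrm itH}=\mathbb Ee^{\mathrm iy^\top U}e^{I(y^\top\mathbf 1)^2/2}\cdot e^{-It^2/2},$$

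which factorizes in $y$ and $t$. ∎

*Proof of Theorem 5(a).* Fix $k$ and drop it from the notation.

*Step 1 (the full-label experiment).* Truncate $\psi$ at $\pm N^{1/8}$ and center it, and take $s_N$ to be $\beta$ times the result. The likelihood ratio of the fully labeled sample has the expansion in Lemma A.2, with $H_N=A_N$ and $I=1$. By regularity, every subsequential limit of $(A_N,U_N)$ is $(A,A\mathbf 1+U')$, with $U'$ independent of $A$. If $\mathbb P(\sigma>0)\le r$, then $w=0$ and we take $\xi=U'$. Assume otherwise in Step 2.

*Step 2 (the observed experiment).* Let $\chi=(\psi-\mu)/\pi^*$ on $\{\sigma>0\}$, and $\chi=0$ elsewhere. Then

$$\mathbb E[\chi^2\mid W]\le\nu^2+(\sigma^2-\nu^2)_+,\qquad I^*:=\mathbb E[\sigma^2/\pi^*]=r\nu^2+\mathbb E(\sigma^2-\nu^2)_+.\tag{A.7}$$

Truncate $\mu$ and $\chi$ at $\pm N^{1/8}$. Center the first unconditionally and the second given $W$, and call the results $\mu_N$ and $\chi_N$. They converge in $L^2$ to $\mu$ and $\chi$. The density

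$$(1+\beta\mu_N/\sqrt N)(1+\beta\chi_N/\sqrt N)$$

is an admissible tilt with limiting score $\beta(\mu+\chi)$. Moreover,

$$\mathbb E[\psi(\mu+\chi)]=\mathbb E\mu^2+I^*=1+w=:I.$$

Given the past, a newly labeled unit has its conditional law given $W_i$. The selection rule does not depend on $\beta$. The likelihood ratio of the observed data is therefore

$$\prod_{i\le N}\Big(1+\frac{\beta\mu_{N,i}}{\sqrt N}\Big)\prod_{i\text{ labeled}}\Big(1+\frac{\beta\chi_{N,i}}{\sqrt N}\Big).$$

Put $I_N=N^{-1}\sum_{i\text{ labeled}}\mathbb E[\chi_{N,i}^2\mid W_i]$. The budget, (A.7) and the $L^1$ convergence of $\chi_N^2$ to $\chi^2$ give $I_N\le I^*+o_p(1)$.

Following Armstrong (2026), append an unused observation $Y_N\sim\mathcal N(\beta p_N,p_N)$, where $p_N=(I^*-I_N)_+$. Its log likelihood ratio is $\beta Y_N-\beta^2p_N/2$. Define

$$H_N=\frac1{\sqrt N}\sum_{i\le N}\mu_{N,i}+\frac1{\sqrt N}\sum_{i\text{ labeled}}\chi_{N,i}+Y_N.$$

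Under $\beta=0$, reveal first the $W_i$, then the labels in their order of selection, and then $Y_N$ in $N$ Gaussian increments of equal variance. This represents $H_N$ as a martingale whose conditional variances sum to $I+o_p(1)$. The non-Gaussian increments are $O(N^{-3/8})$, and the Gaussian ones have variance at most $I^*/N$, so the conditional Lindeberg condition holds. These two conditions imply $H_N\to_d\mathcal N(0,I)$ (Hall and Heyde, 1980, Corollary 3.1).

For the non-Gaussian increments, the sum of squares minus the sum of conditional variances has second moment $O(N^{-1/2})$. Expanding the logarithms therefore gives the log likelihood ratio $\beta H_N-\beta^2I/2+o_p(1)$. Along a further subsequence, Lemma A.2 shows that the limit of $U_N$ has the law of $\sqrt{1+w}\,\zeta\mathbf 1+\xi$, with $\xi$ independent of $\zeta$.

*Step 3 (combining the experiments).* Dividing the characteristic functions from Steps 1 and 2 by that of $A\mathbf 1$ shows that $U'$ has the law of $\sqrt w\,\zeta\mathbf 1+\xi$. The limit law of $U_N$ determines that of $\xi$, so the joint limit does not depend on the subsequence. This proves (6) for each constant rule. For a switching rule, sum over the events $\{k(A_N)=k\}$, whose boundaries have limiting probability zero. ∎

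*Proof of Theorem 5(b).* Take a small $\rho_{\min}\in(0,1)$ and put $\pi_k=(1-\rho_{\min})\pi_k^*+\rho_{\min}r$. Then $\mathbb E\pi_k\le r$ and

$$\mathbb E[(1/\pi_k-1)(\psi-\mu_k)^2]\le w_k+\frac{\rho_{\min}}{1-\rho_{\min}}\mathbb E[\sigma_k^2/\pi_k^*].$$

Replace $\pi_k$ and $\mu_k$ by their averages over the cells of a finite partition of $\mathbb R^p$. Along refining partitions that generate the Borel sets, these averages converge almost surely and in $L^2$. The inverse propensities are bounded, so the left side converges. For small $\rho_{\min}$ and one sufficiently fine partition, it is at most $w_k+\epsilon$ for every $k$.

Run Algorithm 1 with these cells as strata. Take the $d$ coordinate vectors, constant in $\theta$, as the $\tilde g_{i,m}$. Take $\Lambda$ large enough that $-a^\top J^{-1}h_i$ can equal the cell averages of every $\mu_k$. Let $w_k'\le w_k+\epsilon$ be the population minimum over this class.

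Under generator $k$, $v_N/r_N$ converges uniformly to the population objective, and the cell frequencies converge. Mixing a feasible design with the constant propensity $r(1+\rho_{\min})/2$ makes both the budget and the floor slack. Together with compactness, this shows that the constrained minima converge. By Theorem 4(a), $v_N(\hat\lambda,\hat\pi)\to_prw_k'$. Theorem 1 then gives the claimed limit for each $k$, and hence for every switching rule.

Every admissible tilt is contiguous to the original law and leaves the conditional law of the labeling indicators unchanged. Thus (A.3), (A.4) and the convergence of $v_N$ persist, while $A_N\to_d\mathcal N(\mathbb E[\psi s],1)$. This proves regularity. ∎

### A.7 Proof of Corollary 2

Every measurable rule $k(\cdot)$ is a limit in Gaussian measure of step rules, and these can be taken even if the rule is even. By Fatou's lemma, it suffices to establish (a) and (b) with an arbitrary even rule in place of the maximum.

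(a) Write $Y=Y_0+Y_1$, where $Y_0=\gamma_kA+\sqrt{1-\gamma_k^2}\,\zeta$, $Y_1=\gamma_k\xi_k$ with $\xi_k$ now scalar, and $k=k(A)$. For an even rule, reversing the signs of $(A,\zeta)$ reverses $Y_0$ and preserves $Y_1$. Evenness and convexity give

$$\mathbb E\ell(Y)=\tfrac12\mathbb E[\ell(Y_0+Y_1)+\ell(Y_0-Y_1)]\ge\mathbb E\ell(Y_0).$$

For squared error, $\mathbb E[Y_0^2\mid A]=1+\gamma_k^2(A^2-1)$. The formula follows from $\mathbb E(A^2-1)_+=\mathbb E(1-A^2)_+=\sqrt{2/(\pi e)}$.

(b) For $x\ge0$ and all $y$,

$$\mathbf 1\{|y+x|\le c\}+\mathbf 1\{|y-x|\le c\}\le1+\mathbf 1\{|y|\le(c-x)_+\}.$$

Apply this with $x=\gamma_k|A|$ and $y=\sqrt{1-\gamma_k^2}\,\zeta+Y_1$, and average over the sign of $A$. Shifting a centered normal variable cannot increase the probability of a centered interval. Therefore

$$\mathbb P\big(|Y|>c\,\big|\,|A|\big)\ge\bar\Phi\Bigg(\frac{(c-\gamma_k|A|)_+}{\sqrt{1-\gamma_k^2}}\Bigg).$$

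In the model of Section 2 with $W=\tilde T$, we have $w=(1/r-1)\tau^2/(1+\tau^2)$, so every $\gamma\in(\sqrt r,1)$ is available. The supremum of the last bound over $\gamma\in(0,1)$ is $\bar\Phi(\sqrt{(c^2-A^2)_+})$. Its mean is given by (A.5).

(c) Write $\xi_k=(\xi_k^-,\xi_k^+)$ and define the conditional coverage

$$\kappa_k(x)=\mathbb P\big(x+\sqrt{w_k}\,\zeta+\xi_k^-\le0\le x+\sqrt{w_k}\,\zeta+\xi_k^+\big).$$

By (6) and the portmanteau theorem, validity gives $\mathbb E\kappa_{k(A)}(A)\ge1-\alpha$ for every switching rule. Hence $\mathbb E\min_j\kappa_j(A)\ge1-\alpha$. Fubini's theorem gives $\int\kappa_j(x)\,dx=\mathcal L_j$, as in Pratt (1961).

Among intervals of a given length, the centered one has the largest $\mathcal N(0,1+w_k)$ probability. Since $\Phi$ is concave on $[0,\infty)$, the hypothesis on $\mathcal L_k$ yields

$$1-\alpha\le\mathbb E\min_j\kappa_j(A)\le\mathbb E\kappa_k(A)\le2\Phi\Big(\frac{\mathcal L_k}{2\sqrt{1+w_k}}\Big)-1\le1-\alpha.$$

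Equality holds throughout, so $\kappa_j\ge\kappa_k$ almost everywhere for every $j$. Integrating gives $\mathcal L_j\ge\mathcal L_k$. ∎
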